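# On the Number of Probability Evaluations in Programming with r-Concave Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear programs with a joint probabilistic constraint of level $p$ whose right hand side is a random vector in $\{0,\dots,K\}^s$, with possibly dependent components. Its distribution function is available through exact evaluations and is $r$-concave in the two-point sense of Dentcheva, Prékopa and Ruszczyński. For every $r>-\infty$ we give a randomized method that finds an exact optimal solution with probability at least $2/3$ after $p^{-1}(\log 4s)^{O(s)}\log^2K\log\log K$ evaluations. Other computations are not counted. For finite $r$, $\Omega(2^s/s)$ evaluations are necessary, and for $r=-\infty$, $\Omega(K^{s-1}/s)$ are. The method minimizes any midpoint convex function on an integer box by comparisons alone, whether or not the function has a convex extension.

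## 1 Introduction

In problems with joint probabilistic constraints the expensive operation is usually the calculation of the probability. Consider the problem

$$\min\{c^Tx:\ \mathbb P(Tx\ge\xi)\ge p,\ x\in\mathcal D\},\tag{1.1}$$

where $\mathcal D$ is a polyhedron, $p\in(0,1)$, and $\xi$ is an integer random vector with distribution function $F$. Suppose that $\xi$ takes values in $\mathcal Q=\{0,\dots,K\}^s$, or only that $\mathcal Q$ contains its $p$-efficient points, the minimal solutions of $F(z)\ge p$ [8]. Then (1.1) reduces to

$$\min\{\varphi(z):\ F(z)\ge p,\ z\in\mathcal Q\},\tag{1.2}$$

with the convex function $\varphi(z)=\inf\{c^Tx: Tx\ge z,\ x\in\mathcal D\}$.

Dentcheva, Prékopa and Ruszczyński [4] introduced $r$-concavity on the integer grid to give this problem a convex structure. Their cone generation method calculates bounds and calls (1.2), with linear $\varphi$, as a subproblem. For independent components they solve the subproblem as a knapsack problem, and for dependent ones they relax it. We ask whether $r$-concavity alone allows one to solve (1.2) exactly from few values of $F$.

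We show that it does whenever $r>-\infty$. A randomized method succeeds with probability at least $2/3$ after

$$p^{-1}(\log 4s)^{O(s)}\log^2K\,\log\log K\tag{1.3}$$

evaluations (Theorem 5.2). The exponent in $(\log 4s)^{O(s)}=2^{O(s\log\log 4s)}$ is optimal up to the factor $\log\log 4s$. For $r=-\infty$ and $s\ge2$ no bound polylogarithmic in $K$ is possible (Theorem 6.1).

The difficulty is that the definition in [4] involves only combinations of two points. Essentially all that it gives us is convexity along lattice lines. Earlier methods need convexity with respect to combinations of many points. Chirkov et al. [3] minimize *convic* functions, which include convex ones, over an integer ball of radius $K$ with $2^{O(s\log s)}\log K$ comparisons, some at fractional points. Veselov et al. [14] use integer points only and need $2^{O(s^2\log s)}\log K$ comparisons.

Recently Jansen, Ohnesorge and Wambsganz [6, Lemma 4.2] showed that a finite midpoint convex function on $\mathbb Z^s$ has a convex extension after restriction to a lattice that is coarser by a factor of the order of $s$. Together with [14], this gives the best earlier bound that we know of for such functions, $2^{O(s^2\log s)}\log K$. This reduction creates $s^{\Omega(s)}$ residue classes, however quickly each of them is solved.

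We work with a modulus polylogarithmic in $s$, for which no convex extension is available. The dependence on $s$ improves on [14] even for convex functions, at the price of randomization and a factor $\log K\log\log K$. Our bound has the same form as the running time of Reis and Rothvoss for integer programming [9], but we use no flatness theorem and make no claim about running time.

Section 2 reduces (1.2) to a problem about orders. Sections 3 and 4 construct a set of test points, Section 5 gives the method, and Section 6 contains the lower bounds.

For sets of vectors, $jS$ denotes the $j$-fold sum $S+\dots+S$, and $j\cdot S=\{jw:w\in S\}$. The symbol $\equiv$ means coordinate-wise congruence modulo $q=2s$. We write $f\lesssim g$ if $f\le2^{\alpha s}g$ with an absolute constant $\alpha$. The symbol $\log$ denotes the binary logarithm, $\mathbb 1=(1,\dots,1)$, and in the upper bounds $K\ge4$.

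## 2 r-Concavity and Midpoint Orders

For $a,b>0$ let $m_r(a,b,\lambda)=(\lambda a^r+(1-\lambda)b^r)^{1/r}$, extended by continuity to $r=0,\pm\infty$.

**Definition 2.1** ([4]). *The distribution function $F$ is* $r$-concave *if $F(z)\ge m_r(F(x),F(y),\lambda)$ whenever $x,y,z$ are integer points at which $F$ is positive, $\lambda\in[0,1]$, and $z\ge\lambda x+(1-\lambda)y$.*

In the terminology of [4] this is $r$-concavity on $\mathcal Z+\mathbb Z^s_+$, where $\mathcal Z$ is the set of values of $\xi$. The following example explains why (1.2) cannot be treated as a convex integer problem.

**Example 2.2.** Let $\Delta$ be the triangle with vertices $(2,1,0)$, $(0,2,1)$, $(1,0,2)$. Its center is $\mathbb 1$. On $\{0,1,2\}^3$ put $g(z)=\operatorname{dist}(z,\Delta)$, except that $g(\mathbb 1)$ is a small positive number. Since $\mathbb 1$ does not lie between two other integer points of $\Delta$, the function $g$ is convex along lines.

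Let $F(z)$ be proportional to $\exp(\mathbb 1^Tz-\eta g(z))$, with $F(2,2,2)=1$. At $\eta=0$ this describes a product distribution charging every point of $\{0,1,2\}^3$, so it also describes a distribution for small $\eta>0$.

To verify Definition 2.1 with $r=0$, it suffices to consider triples in the box and the extreme admissible values of $\lambda$. In each of these finitely many cases either $z=\lambda x+(1-\lambda)y$, and convexity of $g$ along lines applies, or the inequality is strict at $\eta=0$. Thus $F$ is $0$-concave for small $\eta>0$. Yet it is smaller at the center of $\Delta$ than at every vertex.

In particular, the description of level sets in [4, Theorem 3.3] needs the many-point inequality used in its proof. We shall use only the following two-point property.

**Definition 2.3.** *A total order $\prec$ on the lattice points of a convex set is a* midpoint order *if, whenever a lattice point $z$ is the midpoint of two distinct points $x,y$ of its domain, $z\prec x$ or $z\prec y$.*

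Restrictions of midpoint orders to convex subsets, and their pullbacks under injective affine maps of lattices, are midpoint orders.

**Lemma 2.4.** *Let $F$ be $r$-concave with $r>-\infty$. Let $\varphi:\mathbb R^s\to\mathbb R\cup\{+\infty\}$ be convex with a closed domain, and let $z^*$ solve (1.2) with finite value. To every $v\in\mathcal Q$ with $F(v)>0$ one can assign a midpoint order on $\mathbb Z^s$ such that:*

*(i) a comparison needs at most two evaluations of $F$, at points of $\mathcal Q$;*

*(ii) the order has a least point, which lies in $\mathcal Q$ and solves (1.2) if $v\le z^*$.*

*Proof.* The mean $m_r$ is nondecreasing in $r$, so we may assume that $-\infty<r<0$. On $\mathcal Q_v=\{z\in\mathcal Q:z\ge v\}$ the function $F$ is positive and $F^r$ is midpoint convex. Order $\mathbb Z^s$ lexicographically by the keys

$$\operatorname{dist}(z,\operatorname{co}\mathcal Q_v),\qquad \max\{F(z)^r-p^r,0\},\qquad \operatorname{dist}(z,\operatorname{dom}\varphi),\qquad\varphi(z),\qquad\|z\|_2^2.$$

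Here the second key is set to $0$ outside $\mathcal Q_v$, and the fourth to $0$ outside $\operatorname{dom}\varphi$. Break the remaining ties in a fixed way. Assertions (i) and (ii) are immediate.

Let $z$ be the midpoint of $x\ne y$. A key satisfying the midpoint inequality on this triple is either constant on it, or smaller at $z$ than at one of $x,y$. The first and third keys are convex. If the first is constant, all three points or none of them belong to $\mathcal Q_v$, so the second satisfies the inequality. The same argument leads from the third key to the fourth. The fifth is strictly convex. Hence $z\prec x$ or $z\prec y$. □

The next notion records what can be inferred about all midpoint orders at once. It is related to Reznick's mediated sets [10].

**Definition 2.5.** *For a finite set $S\subset\mathbb Z^s$, let $\operatorname{cl}S$ consist of the points $x\in\mathbb Z^s\cap\operatorname{co}S$ such that, in every midpoint order on $\mathbb Z^s\cap\operatorname{co}S$, one has $x\preceq y$ for some $y\in S$. For integers $d\ge0$ put $S^{(d)}=\operatorname{cl}(d\cdot S)$.*

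Clearly $S\subset\operatorname{cl}S$, and $S'\subset\operatorname{cl}S$ implies $\operatorname{cl}S'\subset\operatorname{cl}S$. Every integer midpoint of two points of $\operatorname{cl}S$ belongs to $\operatorname{cl}S$. Part (i) below is a form of known results [6, 7]; we include the short proof.

**Lemma 2.6.** *(i) If all points of $S$ are congruent modulo $q$, then $\operatorname{cl}S=\mathbb Z^s\cap\operatorname{co}S$.*

*(ii) For every finite $S$ one has $S^{(d)}+S^{(d')}\subset S^{(d+d')}$. In particular, $dS\subset S^{(d)}$ for $d\ge1$.*

*Proof.* (i) By Carathéodory's theorem it suffices to consider a simplex with vertices $v_0,\dots,v_e\in S$, $e\le s$, and to show that its greatest integer point $z$ is a vertex. Let $\lambda_0$ be the largest barycentric coordinate of $z$. If $\lambda_i\ge1/q$ for some $i\ne0$, then $z\pm(v_0-v_i)/q$ are integer points of the simplex, contrary to the choice of $z$. So $\lambda_0\ge1/2$. Then $2z-v_0$ lies in the simplex, which forces $z=v_0$.

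(ii) Let $x\in\operatorname{cl}S_1$ and $x'\in\operatorname{cl}S_2$, and take a midpoint order on the integer points of $\operatorname{co}(S_1+S_2)$. Using translations twice, we get $x+x'\preceq y+x'\preceq y+y'$ for some $y\in S_1$, $y'\in S_2$. Thus $\operatorname{cl}S_1+\operatorname{cl}S_2\subset\operatorname{cl}(S_1+S_2)$.

It remains to show that $d\cdot S+d'\cdot S\subset S^{(d+d')}$. The point $dw+d'w'$ lies between $(d+d')w$ and $(d+d')w'$, and the greatest integer point of a lattice segment is one of its ends. □

## 3 Central Points

In this section and the next, $C\subset\mathcal Q$ is an arbitrary nonempty set. It will be the set of candidates not yet eliminated. We look for points that can be inferred from $C$ even after any small part of $C$ has been removed.

Put $k=2+\lceil\log q\rceil$, let $B$ be the least power of two with $B\ge4k^4$, and set

$$\gamma=\frac1{4\cdot3^s},\qquad \varepsilon=\frac1{16k^2\,8^s\,s\ln(BK+1)}.\tag{3.1}$$

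Thus $B=(\log4s)^{O(1)}$ and $1/\varepsilon\lesssim\log K$.

Restricting $C$ to a residue class modulo $q$ could lose a factor $q^s$. We prescribe instead the residue of a sum of up to $k$ candidates, so that this loss is shared among the summands.

**Lemma 3.1.** *There exist $h\in\{2,\dots,k\}$, $\sigma\in\mathbb Z^s$ and a nonempty set $C'\subset C$ such that, with*

$$P(S)=\mathbb Z^s\cap\operatorname{co}\{a\in S^{(hk^3)}:\ a\equiv k^3\sigma\},$$

*the following assertions hold for all $Z\subset C$.*

*(i) If $|Z|\le2^s\varepsilon|C|$ and $w\in C'$, then $w+w_2+\dots+w_h\equiv\sigma$ for some $w_2,\dots,w_h\in C'\setminus Z$.*

*(ii) If $|Z|\le\varepsilon|C|$, then $|P(C'\setminus Z)|\ge(1-\gamma)|P(C')|$.*

*Proof.* Let $W_1,W_2,\dots$ be independent and uniform on $C$, and put

$$\rho_j=\max_t\mathbb P(W_1+\dots+W_j\equiv t),\qquad\rho_0=1.$$

Choose $h$ maximizing $2^{sj}\rho_j$ over $0\le j\le k$. Since $2^{sk}\rho_k\ge2^{sk}q^{-s}\ge4^s$, we have $h\ge2$. Let $\sigma$ attain $\rho=\rho_h$. By the choice of $h$,

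$$\rho_{h-1}\le2^s\rho,\qquad\rho_{h-2}\le4^s\rho.$$

For $S\subset C$ define

$$\begin{aligned}\pi(S)&=\mathbb P(W_1,\dots,W_h\in S,\ W_1+\dots+W_h\equiv\sigma),\\ \pi_w(S)&=\mathbb P(W_2,\dots,W_h\in S,\ w+W_2+\dots+W_h\equiv\sigma).\end{aligned}$$

Removing $Z\subset S$ decreases $\pi(S)$ by at most $k|C|^{-1}\sum_{w\in Z}\pi_w(S)$. Start from $S=C$ and apply the following rules as long as possible.

(a) Remove a point $w\in S$ with $\pi_w(S)<\rho/(4k)$.

(b) Remove a set $Z\subset S$ with $|Z|\le\varepsilon|C|$ and $0<|P(S\setminus Z)|<(1-\gamma)|P(S)|$.

All applications of (a) together decrease $\pi$ by at most $\rho/4$. The set $P(S)$ is monotone in $S$ and has at most $(BK+1)^s$ points, so (b) is applied at most $\gamma^{-1}s\ln(BK+1)$ times. Each application decreases $\pi$ by at most $k\varepsilon2^s\rho$. By (3.1) their total is at most $\rho/4$. The final set $C'$ therefore has $\pi(C')\ge\rho/2$ and is nonempty.

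For $w$ and $Z$ as in (i),

$$\pi_w(C'\setminus Z)\ge\frac\rho{4k}-k\,2^s\varepsilon\,\rho_{h-2}>0,$$

which proves (i). In particular $C'\setminus Z$ is nonempty. Applying (i) to one of its points gives $h$ points of $C'\setminus Z$ with sum congruent to $\sigma$. Hence $P(C'\setminus Z)\ne\emptyset$, and (ii) follows because rule (b) does not apply. □

We fix $h$, $\sigma$ and $C'$, and put $\kappa=(h-1)^2$.

**Definition 3.2.** *The set of* central points of degree $d$ *is*

$$R_d=\bigcap\big\{(C'\setminus Z)^{(d)}:\ Z\subset C,\ |Z|\le\varepsilon|C|\big\}.$$

*A point $a\in C'^{(d)}$ is* complemented *(in degree $d$) if $a+a'\equiv d\sigma$ for some $a'\in C'^{((h-1)d)}$.*

Each $R_d$ is closed under integer midpoints, $R_0=\{0\}$, and $R_d+R_{d'}\subset R_{d+d'}$. Whether a point of $C'^{(d)}$ is complemented depends only on its residue. A sum of complemented points is complemented in the sum of the degrees. By Lemma 3.1(i), every $w\in C'$ is complemented in degree $1$.

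**Lemma 3.3.** *(i) $R_d\ne\emptyset$ for all $d\ge k^2$.*

*(ii) For every $w\in C'$ there is a complemented point $g_w\in R_\kappa$ with $g_w\equiv w+(h-2)\sigma$.*

*Proof.* Call a pair $(d,t)$ *available* if, for every $Z$ with $|Z|\le2^s\varepsilon|C|$, some sum of $d$ points of $C'\setminus Z$ is congruent to $t$. We claim that $R_d$ then contains a point congruent to $t$.

Consider the convex sets

$$\operatorname{co}\{a\in(C'\setminus Z)^{(d)}:a\equiv t\},\qquad |Z|\le\varepsilon|C|.$$

Any $2^s$ of them share a point of $t+q\cdot\mathbb Z^s$, as is seen by taking the union of the sets $Z$. Doignon's theorem [5] states that finitely many convex sets in $\mathbb R^s$ share a lattice point if every $2^s$ of them do. So all our sets share a point congruent to $t$. It belongs to $R_d$ by Lemma 2.6(i), which proves the claim.

By Lemma 3.1(i), the pairs $(h,\sigma)$ and $(h-1,\sigma-w)$, $w\in C'$, are available. Every $d\ge k^2$ is a nonnegative integer combination of $h$ and $h-1$, and (i) follows.

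For (ii), take $w_2,\dots,w_h\in C'$ with $w+w_2+\dots+w_h\equiv\sigma$. Then

$$\sum_{i=2}^h(\sigma-w_i)\equiv w+(h-2)\sigma,$$

so $(\kappa,\,w+(h-2)\sigma)$ is available. The resulting point $g_w$ is congruent to a sum of $\kappa$ points of $C'$, and is therefore complemented. □

## 4 Symmetric Sets of Central Points

To test many candidates with the same evaluations, we need a set of central points whose translates by the candidates overlap heavily.

We use two standard facts about nonempty finite subsets of an abelian group [12]. Ruzsa's triangle inequality is

$$|W|\,|U-V|\le|U-W|\,|W-V|.\tag{4.1}$$

The Plünnecke–Ruzsa inequality states that $|S+S|\le\beta|S|$ implies $|aS-bS|\le\beta^{a+b}|S|$ for all integers $a,b\ge0$.

**Lemma 4.1.** *Let $P=P(C')$.*

*(i) $|P+P|\le3^s|P|$.*

*(ii) There is a set $Y\subset(P+P)\cap R_{2hk^3}$ with $|Y|\ge|P|/2$.*

*(iii) For $d\le k^3$, the complemented points of $C'^{(d)}$ in any one residue class modulo $q$ lie in an integer translate of $P$.*

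*Proof.* (i) Up to an integer translation, $\operatorname{co}P$ is the $q$-fold dilate of a lattice polytope of some dimension $e\le s$. By Stanley's theorem [11], the $t$-fold dilate of this polytope has $\sum_{i=0}^e\beta_i\binom{t+e-i}{e}$ integer points, with coefficients $\beta_i\ge0$ independent of the positive integer $t$. Since $q=2s$,

$$\binom{2q+e-i}{e}\Big/\binom{q+e-i}{e}=\prod_{l=1}^e\Big(1+\frac q{q-i+l}\Big)\le3^s.$$

Comparing $t=2q$ with $t=q$ gives (i).

(ii) Let $Y$ consist of the points with more than $2\gamma|P|$ ordered representations as a sum of two points of $P$. By (i), the other points of $P+P$ account for at most $|P|^2/2$ pairs. No point has more than $|P|$ representations, so $|Y|\ge|P|/2$.

If $|Z|\le\varepsilon|C|$, passing from $P$ to $P(C'\setminus Z)$ destroys at most $2\gamma|P|$ representations of any point. Thus $Y\subset P(C'\setminus Z)+P(C'\setminus Z)$. By Lemma 2.6 this set lies in $(C'\setminus Z)^{(2hk^3)}$.

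(iii) Let $a'$ complement one of the points in question, and let $v\in C'^{(h)}$ satisfy $v\equiv\sigma$. Adding $a'+(k^3-d)v$ takes all these points to points of $C'^{(hk^3)}$ congruent to $k^3\sigma$. □

The choice of $C'$ and the following theorem involve only the set $C$, so they require no evaluations of $F$.

**Theorem 4.2.** *There is a number $L=(\log4s)^{O(s)}$, depending only on $s$, such that for every $C$ the set $R_B$ contains a nonempty centrally symmetric set $E$ with*

$$|E+2B\cdot C'|\le L|E|.$$

*Proof.* Let $Q,Q'$ be any two of the sets $P$, $Y$, $2\cdot P$, $4P$, $3P-P$. By (4.1), Lemma 4.1 and the Plünnecke–Ruzsa inequality, every nonempty finite set $X$ satisfies

$$|X+Q|\le|X+Q'|\,\frac{|Q-Q'|}{|Q'|}\lesssim|X+Q'|.\tag{4.2}$$

*Step 1: a set that grows little when $C'$ is added.* Let $A_j$ be the set of complemented points of $R_{j\kappa}$. Then $A_0=\{0\}$ and $A_j+g_w\subset A_{j+1}$ for all $w\in C'$. Since $k\kappa\le k^3$, Lemma 4.1 gives

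$$|A_k+P|\le q^s|P+P|\le(3q)^s|P|\le2^{sk}|A_0+P|.$$

Hence for some $j<k$ the sets $A=A_j$ and $A^+=A_{j+1}$ satisfy $|A^++P|\le2^s|A+P|$.

Fix $w_0\in C'$. For $w\in C'$ we have

$$w=g_w+\big[(w+g_{w_0})-(w_0+g_w)\big]+(w_0-g_{w_0}).$$

The two points in the square brackets are congruent and complemented in degree $\kappa+1\le k^3$. By Lemma 4.1(iii) their difference lies in $P-P$. Consequently,

$$A+C'\subset A^++P-P+(w_0-g_{w_0}).\tag{4.3}$$

*Step 2: small doubling.* For each $a\in A$ fix a complement $a'$, and label $a$ by the parities of the two integer vectors $a$ and $(a+a'-j\kappa\sigma)/q$. If $a$ and $b$ have the same label, then $(a+b)/2$ and $(a'+b')/2$ are integer, and their sum is congruent to $j\kappa\sigma$. The first lies in $R_{j\kappa}$ and the second in $C'^{((h-1)j\kappa)}$. Thus $(a+b)/2\in A$.

There are at most $4^s$ labels, so one label class $A'$ satisfies

$$A'+A'\subset2\cdot A,\qquad|A'+P|\ge4^{-s}|A+P|.$$

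Put $E_0=A'+Y$. From (4.2) and (4.3) we obtain

$$\begin{aligned}|A+P|&\lesssim|A'+P|\lesssim|E_0|,\\ |E_0+E_0|&\le|2\cdot A+4P|\lesssim|2\cdot A+2\cdot P|=|A+P|\lesssim|E_0|,\\ |E_0+C'|&\le|A^++3P-P|\lesssim|A^++P|\lesssim|E_0|.\end{aligned}\tag{4.4}$$

*Step 3: dilation.* We argue as in the theory of sums of dilates [2]. By (4.4) and the Plünnecke–Ruzsa inequality, $|E_0-2\cdot E_0|\lesssim|E_0|$. Inequality (4.1) with $W=2\cdot E_0$ gives, for $i\ge1$,

$$|E_0-2^i\cdot E_0|\le\frac{|E_0-2\cdot E_0|}{|E_0|}\,|E_0-2^{i-1}\cdot E_0|.$$

Since $B$ is a power of two, $|E_0-2B\cdot E_0|\le B^{O(s)}|E_0|$. Using (4.1) again, with $W=2B\cdot E_0$, we get

$$|E_0+2B\cdot C'|\le\frac{|E_0-2B\cdot E_0|}{|E_0|}\,|E_0+C'|\le B^{O(s)}|E_0|.$$

*Step 4: symmetry.* Some point $e$ has at least $|E_0|^2/|E_0+E_0|$ representations as a sum of two points of $E_0$. The set $E_1=E_0\cap(e-E_0)$ is centrally symmetric, and $|E_0|\lesssim|E_1|$ by (4.4). Hence $|E_1+2B\cdot C'|\le B^{O(s)}|E_1|$.

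Finally, $E_1\subset R_d$ with $d=j\kappa+2hk^3\le B-k^2$. By Lemma 3.3(i) we can translate $E_1$ by a point of $R_{B-d}$, and the translate is the required set $E$. □

## 5 The Elimination Method

Let $\prec$ be a midpoint order on $\mathbb Z^s$ whose least point lies in $\mathcal Q$. We treat each residue $t\in\{0,\dots,8B-1\}^s$ separately, and pull the order back by the map $w\mapsto t+8Bw$. This gives a midpoint order on the lattice $\frac1{8B}\mathbb Z^s$, in which the points of the chosen residue class have integer coordinates.

Moving a point halfway towards the least point cannot make it greater. We eliminate the candidates for which this visibly fails. Testing a candidate by contracting a sampling distribution towards it is also the idea behind the kernel method of Bubeck, Lee and Eldan [1] in continuous convex optimization.

Put

$$J=\Big\lceil\frac4\varepsilon\ln\big(10(K+1)^s\big)\Big\rceil,\qquad M=\lceil32L^2\ln(20J)\rceil.$$

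**Elimination Method** (for the residue $t$)

**Step 0:** Set $C=\{w\in\mathbb Z^s:t+8Bw\in\mathcal Q\}$, which is a subset of $\mathcal Q$.

**Step 1:** If $|C|<2/\varepsilon$, return $t+8B\cdot C$. Otherwise, if $J$ iterations have been completed, return the empty set.

**Step 2:** Construct $C'$ and $E$ by Lemma 3.1 and Theorem 4.2. Let $o$ be the center of symmetry of $B^{-1}\cdot E$, and put

$$U=B^{-1}\cdot E-o,\qquad X_w=\Big\{\frac{o+w}2+\frac u4:\ u\in U\Big\},\qquad X=\bigcup_{w\in C'}X_w.$$

**Step 3:** Draw $M$ independent uniform points of $N=\{o+u/2:u\in U\}$. Let $x$ be the greatest of them.

**Step 4:** Draw $M$ independent uniform points of $X$ and compare them with $x$. For $w\in C'$, let $M_w$ be the number of these points that belong to $X_w$ and are greater than $x$.

**Step 5:** Delete from $C$ every $w\in C'$ with $\dfrac{|X|}{|E|}\dfrac{M_w}M>\dfrac14$, and go to Step 1.

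Both $o$ and $U$ lie in $\frac1{2B}\mathbb Z^s$, so all compared points belong to $\frac1{8B}\mathbb Z^s$ and represent integer points of the original problem. The final answer is the least of the points returned for the various residues.

**Theorem 5.1.** *For every midpoint order on $\mathbb Z^s$ with least point in $\mathcal Q$, the method finds this point with probability at least $4/5$. It makes at most $(\log4s)^{O(s)}\log^2K\log\log K$ comparisons.*

*Proof.* The number of comparisons is at most $(8B)^s(2MJ+2/\varepsilon)$. Since $J\lesssim\log^2K$, this is within the stated bound.

Consider the residue of the least point, and let $w^*$ be that point in the new coordinates. We analyse one iteration, conditionally on the preceding ones.

Let $f(w)$ be the fraction of the points of $X_w$ that are greater than $x$. The set $X$ is a translate of $(4B)^{-1}\cdot(E+2B\cdot C')$, so $|X|\le L|E|$. Given $x$, the quantity in Step 5 is thus an average of $M$ independent variables in $[0,L]$ with mean $f(w)$. By Hoeffding's inequality, a deviation of at least $1/8$ in a given direction has probability at most

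$$\exp\big(-M/(32L^2)\big)\le\frac1{20J}.\tag{5.1}$$

*The least point is rarely deleted.* Suppose that $w^*\in C'$, since otherwise it is not tested. The points of $X_{w^*}$ are the midpoints $(w^*+y)/2$, $y\in N$, and $(w^*+y)/2\preceq y$. Hence $f(w^*)$ is at most the fraction of $N$ that is greater than $x$. This fraction exceeds $1/8$ with probability at most $(7/8)^M\le1/(20J)$. By (5.1), $w^*$ is deleted with probability at most $1/(10J)$.

*Many other candidates are deleted.* Define $\psi(a)=(o+a/B)/2$. This is an injective affine map of $\mathbb Z^s$ into $\frac1{8B}\mathbb Z^s$, and $x=\psi(b)$ for some $b\in E$. Let

$$Z=\{w\in C':\ (o+w)/2\succeq x\}.$$

If $|Z|\le\varepsilon|C|$, then $b\in R_B\subset\operatorname{cl}(B\cdot(C'\setminus Z))$. Pulling the order back by $\psi$, we obtain $x\preceq\psi(Bw)=(o+w)/2$ for some $w\in C'\setminus Z$, a contradiction. Therefore $|Z|>\varepsilon|C|$.

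At most one $w$ has $(o+w)/2=x$, and $\varepsilon|C|\ge2$. So at least $\varepsilon|C|/2$ candidates in $C'$ satisfy $(o+w)/2\succ x$. For such a candidate and every $u\in U$, at least one of the points $(o+w)/2\pm u/4$ is greater than $x$. As $U=-U$, we get $f(w)\ge1/2$. By (5.1), each of these candidates is deleted with probability at least $1/2$.

Thus the expected size of $C$ after the iteration is at most $(1-\varepsilon/4)|C|$. The probability that $|C|\ge2/\varepsilon$ still holds after $J$ iterations is at most $(K+1)^se^{-\varepsilon J/4}\le1/10$. The probability that $w^*$ is ever deleted is also at most $1/10$. Outside these two events the least point is returned. □

In particular, Theorem 5.1 applies to every midpoint convex function $f:\mathcal Q\to\mathbb R$. As in Lemma 2.4, one uses the keys $\operatorname{dist}(z,\operatorname{co}\mathcal Q)$, $f(z)$ and $\|z\|_2^2$. For (1.2) it remains to deal with the zeros of $F$.

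**Theorem 5.2.** *Let $F$ be the distribution function of an integer random vector, $r$-concave for some $r>-\infty$. Let $\varphi:\mathbb R^s\to\mathbb R\cup\{+\infty\}$ be a known convex function with a closed domain, and assume that (1.2) has a finite optimal value. Then a randomized method finds an optimal solution of (1.2) with probability at least $2/3$. It evaluates $F$ only at points of $\mathcal Q$, and the number of evaluations is bounded by (1.3), uniformly in $r$.*

*Proof.* Let $z^*$ be an optimal solution. On $\mathcal Q$, the function $F(z)/F(K\mathbb 1)$ is the distribution function of $\max(\xi,0)$ conditioned on $\xi\le K\mathbb 1$. We can draw a point $v$ from this distribution by $s\lceil\log(K+1)\rceil$ successive bisections of $\mathcal Q$. The probability of each box is calculated from at most $2^s$ values of $F$ by inclusion and exclusion.

We have $F(v)>0$, and $v\le z^*$ with probability at least $p$. Apply Theorem 5.1 to the order of Lemma 2.4. The result solves (1.2) with probability at least $4p/5$.

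Repeat the whole procedure $\lceil2/p\rceil$ times independently and keep the best feasible point. The probability of failure is at most $e^{-8/5}<1/3$. □

If (1.1) has a finite optimal value, its function $\varphi$ is proper and polyhedral. Theorem 5.2 then applies, and one linear program recovers the optimal $x$.

## 6 Lower Bounds

We finally show that both the exponential dependence on $s$ and the condition $r>-\infty$ are needed, already for the subproblem of the cone generation method. The proof uses the standard device of hiding a single point; compare [3] for quasiconvex functions. Here the device has to be realized by distribution functions.

**Theorem 6.1.** *Let $p\in(0,1)$, $K\ge1$ and $\varphi(z)=\mathbb 1^Tz$. Suppose that a randomized method makes at most $n$ evaluations and finds a solution of (1.2) with probability at least $2/3$ for every $r$-concave distribution on $\mathcal Q$.*

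*(i) If $r=-\infty$, then $n+1\ge\dfrac23\,\dfrac{(K+1)^s}{sK+1}$.*

*(ii) If $r$ is finite, then $n+1\ge\dfrac23\,\dfrac{2^s}{s+1}$.*

*Proof.* (i) Let $H=\{z\in\mathcal Q:\mathbb 1^Tz=\ell\}$ be a largest layer of $\mathcal Q$. Then $|H|\ge(K+1)^s/(sK+1)$, and by symmetry we may take $\ell<sK$. For $a\in(0,1)$ the formula

$$F_0(z)=1-a+a\,(p/2)^{sK-\mathbb 1^Tz},\qquad z\in\mathcal Q,$$

describes a mixture of the point mass at $0$ and a product distribution charging all of $\mathcal Q$.

For some $a_0\in(0,1)$ we have $F_0=p$ on $H$. Take $a$ slightly larger, so that $F_0=p-\eta$ on $H$ with a small $\eta>0$, while $F_0>p$ on the higher layers. For $w\in H$ let $F_w$ agree with $F_0$ on $\mathcal Q$, except that $F_w(w)=p$. This changes each point mass by at most $\eta$ and preserves the total mass. The masses of $F_0$ stay bounded away from zero as $a\downarrow a_0$, so every $F_w$ describes a distribution on $\mathcal Q$ when $\eta$ is small.

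The function $g(z)=\sum_i\min(z_i,K)$ is concave and nondecreasing. The upper level sets of $F_w$ in $\mathbb Z_+^s$ are sets of the form $\{g\ge j\}$ and the set

$$\{g\ge\ell+1\}\cup\{z\ge w\}.$$

Let $x,y$ lie in the latter set, and let $z\ge\lambda x+(1-\lambda)y$ be integer, with $0<\lambda<1$. Either $x,y\ge w$, and then $z\ge w$, or $g(z)>\ell$. In both cases $z$ lies in the set. The sets $\{g\ge j\}$ have the same property, so $F_w$ is $(-\infty)$-concave.

For $F_w$ the unique solution of (1.2) is $w$. Every evaluation is either trivially zero or equivalent to an evaluation at one point of $\mathcal Q$. Fix the random choices of the method and run it on $F_0$. It can succeed on $F_w$ only if $w$ is one of the $n$ points evaluated in this run, or its output. Averaging over $w\in H$ and over the random choices, we get $(n+1)/|H|\ge2/3$.

(ii) Every distribution on $\{0,1\}^s$ is $r$-concave for all finite $r$. Indeed, if $x,y,z\in\mathbb Z^s_+$ and $z\ge\lambda x+(1-\lambda)y$ with $0<\lambda<1$, then $z_i\ge1$ whenever $x_i\ge1$ or $y_i\ge1$. Hence $F(z)\ge\max\{F(x),F(y)\}$. It remains to use the construction from (i) with $K=1$. □

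We do not know whether $(\log4s)^{O(s)}$ in Theorem 5.2 can be replaced by $2^{O(s)}$. With full first-order information about a convex function, a single exponential is known to suffice [13].
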